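# ON THE MEMORY NEEDED FOR SUPERLINEAR CONVERGENCE OF SMOOTH INVERSE-FREE NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-free Newton methods for $n$ equations carry an $n\times n$ approximation to the inverse Jacobian. We ask how much of this memory is necessary. Take any stationary $C^1$ iteration which stores $k$ numbers besides the iterate, and whose update is a polynomial of degree at most $d$ in the Jacobian. Suppose that it has a linearly stable fixed point and converges R-superlinearly near it for all small affine perturbations of one regular equation. We prove that
$$k\ge \frac{n(n+3)}{d(d+3)} .$$
This bound is attained for $d=n$. For $d=1$ the least memory is exactly $n(n+1)/2$. For fixed $d$ and iterations of period $\tau\le n$ it is of order $n^2/\tau$. Similar lower bounds hold for rational updates and, in terms of the number of degrees of freedom, for Karush–Kuhn–Tucker equations. The proof rests on the dimension of the variety of nilpotent matrix pencils.

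*Mathematics Subject Classification.* Primary 65H10; Secondary 65K05, 90C30, 15A22.

*Key words and phrases.* Inverse-free Newton method, superlinear convergence, memory lower bound, K-K-T point, nilpotent bicone.

## 1 Introduction

We start from the problem
$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge0,\quad x\in\mathbf R^l, \tag{1}$$
where $g$ has $m$ components. Its Lagrangian is $K(w)=f(x)+y^Tg(x)-z^Tx$, with $w=(x,y,z)$. The Karush–Kuhn–Tucker (K-K-T) points satisfy the $n=2l+m$ equations
$$r(w)=\big(\nabla_xK(w),\ g(x),\ (x_iz_i)_{i\le l}\big)=0. \tag{2}$$

Saito [15], following Noda and his coauthors (see [12]), solves (2) by improving a stored matrix $V$ with Schulz steps [16], so that the Jacobian need not be inverted. With one such step per iteration, applied to an equation $F(w)=0$, this is the method of Ulm [19], Moser [11] and Hald [8]:
$$V\leftarrow V(2I-F'(w)V),\qquad w\leftarrow w-VF(w). \tag{3}$$
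These methods converge superlinearly at the price of storing $n^2$ numbers. Can a smaller memory do the same?

No simple count settles this. The condition of Dennis and Moré [5] asks for accuracy only along the current step. By pole placement, $n$ well-chosen numbers are enough to make an iteration matrix nilpotent. If the adjugate of the Jacobian may be used, a single stored number is enough.

We study $C^1$ iterations whose memory is attracted to a linearly stable fixed point or cycle. The update may depend on the iterate, the residual and the memory in any $C^1$ manner, but its degree in the Jacobian is bounded.

- Theorem 1 shows that, for fixed degree and period, superlinear convergence on an open family of equations forces a memory of order $n^2$. In particular no diagonal, banded or low-rank substitute for $V$ with $o(n^2)$ parameters can succeed in this class.
- Theorem 2 gives the corresponding bound for (2).
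- Theorem 3 shows that the bound has the right order for every fixed degree and every period up to $n$. It finds the exact minimum for stationary iterations of degree $1$ and of degree $n$.
- Theorem 4 concerns degree $1$ and strongly convex quadratics, assuming that the stable state varies continuously with the Hessian. For stationary iterations, every memory from $n$ to $n(n+1)/2-1$ gives the same optimal worst-case rate, that of two heavy-ball steps.

The idea is the following. The Jacobians which lead to one and the same stable memory are cut out by few equations of low degree. Superlinear convergence forces matrix inversion to be a polynomial map on that set. Every complex plane through a suitable point of the set and contained in it therefore gives a pencil of nilpotent matrices. Few equations leave many planes, whereas nilpotent pencils are rare by a theorem of Charbonnel and Moreau [2]. Finding planes in a variety by counting coefficients is a classical device (see [3]).

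The closest earlier results known to us are of two kinds. Traub and Woźniakowski [17] count the linear functionals which a one-point iteration without memory needs in order to reach a given order. Arjevani, Shalev-Shwartz and Shamir [1] bound, in fixed dimension, the rate of linear iterations with coefficients of a prescribed form. Neither allows a nonlinear memory which adapts to the problem. The memory bounds in [9] and [10] count bits and queries in nonsmooth convex optimization, and the bounds in [4] count matrix-vector products for linear systems. We know of no earlier lower bound on the memory needed for superlinear convergence.

## 2 Preliminaries and Notations

**Equations.** Let $F_0$ be a $C^2$ map into $\mathbf R^n$, defined near $w^*\in\mathbf R^n$, with $F_0(w^*)=0$ and $A_0=F_0'(w^*)$ nonsingular. Let $E$ be an $n\times\nu$ matrix such that $E^TA_0^{-1}E$ is nonsingular, and put $R=(E^TA_0^{-1}E)^{-1}$. We use the perturbed maps
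$$F_{H,u}(w)=F_0(w)+E\big(HE^T(w-w^*)-u\big),\qquad H\in\mathcal V,\quad u\in\mathbf R^\nu .$$
In the *general case*, $\mathcal V$ is the space of all real $\nu\times\nu$ matrices. In the *symmetric case*, $R$ is symmetric and $\mathcal V$ is the space of real symmetric matrices. The choice $E=I$ gives all affine perturbations of $F_0$ in the general case. In the symmetric case it gives all quadratic perturbations of an objective whose gradient is $F_0$.

For small $(H,u)$ there is a unique zero $w^*(H,u)$ near $w^*$, and $w^*(H,0)=w^*$. Put $A(H)=A_0+EHE^T$. Then
$$\partial_uw^*(H,0)=A(H)^{-1}E,\qquad E^TA(H)^{-1}E=(R+H)^{-1}. \tag{4}$$
The second identity follows on multiplying $(A_0+EHE^T)A(H)^{-1}E=E$ by $RE^TA_0^{-1}$.

**Schemes.** A *state* is a pair $\zeta=(w,s)\in\mathbf R^n\times\mathbf R^k$, and $k$ is the size of the *memory*. We put $N=n+k$ and $C\zeta=w$. A *scheme of degree $d\ge1$ and period $\tau$* is an iteration
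$$\zeta_{t+1}=\Psi_j\big(\zeta_t,\ F(w_t),\ p_j(\zeta_t,F(w_t),F'(w_t))\big),\qquad j=t \bmod \tau. \tag{5}$$
The maps $\Psi_j$ are $C^1$. Each component of $p_j$ is a polynomial of degree at most $d$ in the entries of its last argument, with coefficients that are $C^1$ functions of the first two arguments. These components are the *measurements* of the Jacobian. Let $q$ be their total number in one period. The scheme is *stationary* if $\tau=1$.

We call the scheme *inverse-free* if $\zeta_{t+1}=p_j(\zeta_t,F(w_t),F'(w_t))$. Divisions by functions of the state are still allowed. We call it *rational* if each of the $N$ components of $\zeta_{t+1}$ is a quotient of two measurements with nonzero denominator. The *capacity* of a scheme is
$$\Lambda=\begin{cases} \tau k&\text{if it is inverse-free},\\ \tau(n+2k)&\text{if it is rational},\\ q&\text{in general}.\end{cases}$$
Our bounds hold for each of these values that applies. Method (3) is inverse-free with $d=\tau=1$ and $k=n^2$. With $i$ Schulz steps per iteration its degree is $2^i-1$.

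Let $\Phi(\zeta;H,u)$ be the result of one period of (5) for $F_{H,u}$.

**Assumption.**

(A1) The map $\Phi(\cdot\,;0,0)$ has a fixed point $\zeta^*$ at which its derivative has spectral radius less than $1$.

The functions in (5) need only be defined near the values which they meet on this cycle. By the implicit function theorem, $\zeta^*$ continues to a locally unique fixed point $\zeta^*(H,u)$, which is $C^1$ in $(H,u)$ and is also linearly stable.

(A2) For all small $(H,u)$, and all $\zeta_0$ close enough to $\zeta^*(H,u)$, we have $\|w_t-w^*(H,u)\|^{1/t}\to0$.

Condition (A2) is R-superlinear convergence, which is weaker than Q-superlinear or multistep superlinear convergence. It is required of $w_t$ only, not of the memory. Taking $\zeta_0=\zeta^*(H,u)$ shows that every state on the cycle has $w=w^*(H,u)$.

We use two results on nilpotent matrices.

**Theorem A** (the case $\mathfrak{gl}_\mu$ of the main theorem of [2]). *The pairs $(D_1,D_2)$ of complex $\mu\times\mu$ matrices such that $t_1D_1+t_2D_2$ is nilpotent for all $t_1,t_2\in\mathbf C$ form an algebraic set of dimension $3\mu(\mu-1)/2$.*

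**Theorem B** ([7]). *A linear space of nilpotent complex $\mu\times\mu$ matrices has dimension at most $\mu(\mu-1)/2$.*

The following lemma passes from the convergence of orbits to the linearization.

**Lemma 1** *Let $T$ be a $C^1$ map near $0\in\mathbf R^N$ with $T(0)=0$, and let $M=T'(0)$ have spectral radius less than $1$. Let $0\le\rho<1$, and suppose that*
$$\limsup_{t\to\infty}\|CT^t(\zeta)\|^{1/t}\le\rho$$
*for all $\zeta$ near $0$. Then $C$ vanishes on the invariant subspace $W_1$ of $M$ belonging to the eigenvalues of modulus greater than $\rho$. In particular $CM^N=0$ if $\rho=0$.*

*Proof.* Let $W_0$ be the complementary invariant subspace, and write $v=v_0+v_1$ accordingly. Suppose that a row $c$ of $C$ does not vanish on $W_1$.

There are numbers $\rho<\lambda_0<\lambda<\lambda_1$ and norms on $W_0$ and $W_1$ such that $|Mv|\le\lambda_0|v|$ on $W_0$ and $|Mv|\ge\lambda_1|v|$ on $W_1$. Rescale the two norms so that $|cv|\le|v|/2$ on $W_0$, and so that $ce=1$ for some $e\in W_1$ with $|e|=1$. By continuity there is a neighborhood $U$ of $0$ such that, for $\zeta\in U$ and $v'=T'(\zeta)v$,
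$$|v_0|\le|v_1|\quad\Longrightarrow\quad |v_0'|\le\lambda|v_1|\le|v_1'|. \tag{6}$$

Choose a closed ball in $W_1$ about $0$ whose orbits stay in $U$ and satisfy the hypothesis. It is covered by the closed sets
$$\{\zeta:\ |cT^t(\zeta)|\le\lambda_0^t\ \text{ for all }t\ge j\},\qquad j=1,2,\dots.$$
By Baire's theorem one of these contains a closed ball $\mathcal B\subset W_1$, of radius $\delta>0$ say.

Fix $t\ge j$, and let $\psi$ be the $W_1$-component of $T^t$ on $\mathcal B$. By (6), $\psi'$ is invertible and $\|(\psi')^{-1}\|\le\lambda^{-t}$. Hence the equation $\dot\gamma=\psi'(\gamma)^{-1}e$, started at the center, has a solution in $\mathcal B$ on an interval of length $\delta\lambda^t$. The velocity of $T^t(\gamma)$ is $e+v_0$, where $|v_0|\le1$ by (6). So $cT^t(\gamma)$ increases at speed at least $1/2$. This gives $\delta\lambda^t/2\le2\lambda_0^t$, which is false for large $t$. ∎

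## 3 Algorithms with Small Memory

The algorithms of this section will show that our bounds are sharp. All are inverse-free in the above sense. We abbreviate $F=F(w)$ and $J=F'(w)$.

The first two use no division at all. Let $\operatorname{tril}$ denote the lower triangular part of a matrix, including the diagonal.

**Algorithm 1** ($d=\tau=1$, $k=n(n+1)/2$). Store a lower triangular matrix $L$, and put
$$w^+=w-LF,\qquad L^+=L+\operatorname{tril}(I-LJ)\,L .$$

**Algorithm 2** ($d=n$, $\tau=k=1$). Store a number $s$, and put
$$w^+=w-s\operatorname{adj}(J)F,\qquad s^+=s(2-s\det J).$$

The next two use the block Krylov factorization of the inverse known from computer algebra [6]. Let $1\le b\le n$ and $a=\lceil n/b\rceil$, and let $B$ consist of the first $a$ columns of $I$. Let $\mathcal K(J)$ be the first $n$ columns of $(B,JB,\dots,J^{b-1}B)$, and put $\mathcal O(J)=\mathcal K(J^T)^T$.

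For $a\times a$ matrices $h=(h_1,\dots,h_{2b-1})$, let $\mathcal H(h)$ be the leading $n\times n$ submatrix of the block matrix $(h_{i+j-1})_{i,j\le b}$. If $h_j=B^TJ^jB$ for all $j$, then $\mathcal H(h)=\mathcal O(J)J\mathcal K(J)$. When this matrix is nonsingular,
$$J^{-1}=\mathcal K(J)\mathcal H(h)^{-1}\mathcal O(J). \tag{7}$$

It is nonsingular for all $J$ outside a proper algebraic set. Indeed, let $S$ be the shift $e_i\mapsto e_{i+a}$, where $e_i=0$ for $i>n$. For $J=S+S^T$ the matrix $\mathcal K(J)=\mathcal O(J)^T$ is unit triangular. So $\det\mathcal K$ and $\det\mathcal O$ are nonzero polynomials.

**Algorithm 3** ($d=2b-1$, $\tau=1$). Store $h$, and put
$$w^+=w-\mathcal K(J)\mathcal H(h)^{-1}\mathcal O(J)F,\qquad h_j^+=B^TJ^jB .$$

**Algorithm 4** ($d=1$, $\tau=3b$). Store $h$, an $n\times a$ matrix $W$, a vector $v\in\mathbf R^n$, and $\gamma=(\gamma_1,\dots,\gamma_b)$ with $\gamma_j\in\mathbf R^a$.

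*Step $j$, for $1\le j\le2b-1$.* Replace $W$ by $JB$ if $j=1$, and by $JW$ otherwise. Put $h_j=B^TW$. If $j\le b$, also replace $v$ by $F$ if $j=1$ and by $Jv$ otherwise, and put $\gamma_j=B^Tv$.

*Step $2b$.* Multiply the vector of the first $n$ entries of $\gamma$ by $\mathcal H(h)^{-1}$. Set the other entries of $\gamma$, and $v$, to zero.

*Step $2b+i$, for $1\le i\le b$.* Replace $v$ by $Jv+B\gamma_{b+1-i}$. If $i=b$, replace $w$ by $w-v$.

Since $ab\le2n$, the memory of Algorithm 3 is $(2b-1)a^2\le8n^2/b$. That of Algorithm 4 is
$$(2b-1)a^2+na+n+ab\le8na\le16n^2/b .$$

## 4 Superlinear Convergence

We first show that superlinear convergence makes inversion a polynomial map on a large set with equations of low degree.

**Lemma 2** *Assume* (A1) *and* (A2). *Then there are an arbitrarily small $H_0\in\mathcal V$, an integer $c\le\Lambda$, real polynomials $\varphi_1,\dots,\varphi_c$ of degree at most $d$ on $\mathcal V$, and a matrix $P$ of polynomials on $\mathcal V$, with the following properties.*

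(i) *The $\varphi_i$ vanish at $H_0$ and have linearly independent differentials there.*

(ii) *$(R+H)P(H)=I$ for all $H\in\mathcal V$ near $H_0$ at which every $\varphi_i$ vanishes.*

*Proof.* For $u=0$ and small $H$, let $\zeta_j(H)=(w^*,s_j(H))$, $0\le j<\tau$, be the states on the cycle. At each of them $F=0$ and $F'=A(H)$. Put
$$\pi_j(H)=p_j(\zeta_j(H),0,A(H)),\qquad \Gamma(H)=\big(\zeta_j(H),\pi_j(H)\big)_{0\le j<\tau}.$$
The map $\Gamma$ is $C^1$. In a small open neighborhood of $0$, choose $H_0$ where the rank of $\Gamma'$ is largest, and call this rank $c$. The rank is constant near $H_0$. Therefore
$$X=\{H:\Gamma(H)=\Gamma(H_0)\}$$
is, near $H_0$, a $C^1$ manifold of codimension $c$.

(i) Freeze the states at their values for $H_0$, and define
$$\omega_j(H)=p_j(\zeta_j(H_0),0,A(H))-\pi_j(H_0). \tag{8}$$
The components of the $\omega_j$ are $q$ polynomials of degree at most $d$, and they vanish on $X$.

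Suppose that $\omega_j'(H_0)\dot H=0$ for all $j$, and let a dot denote the derivative in the direction $\dot H$. Step $j$ for $F_{H,0}$ sends the frozen state $\zeta_j(H_0)$ to
$$\Psi_j\big(\zeta_j(H_0),0,\pi_j(H_0)+\omega_j(H)\big).$$
By the chain rule, $\partial_H\Phi\,\dot H=0$ at the fixed point. As $I-\partial_\zeta\Phi$ is invertible, we get $\dot\zeta_0=0$. It follows in turn that $\dot\zeta_j=0$ and $\dot\pi_j=0$ for all $j$. Thus $\Gamma'(H_0)\dot H=0$.

So the differentials of the polynomials (8) have rank at least $c$. Select $c$ of them with independent differentials, and call them $\varphi_1,\dots,\varphi_c$. Near $H_0$ their zero set is a manifold of codimension $c$ which contains $X$. Hence it coincides with $X$ near $H_0$.

We have just seen that $c\le q$. For an inverse-free scheme, $\pi_j=\zeta_{j+1}$ with indices modulo $\tau$. Then $\Gamma$ is a smooth function of the $\tau k$ entries of the $s_j$, and $c\le\tau k$. For a rational scheme, $\Gamma$ is a smooth function of these entries and of the $\tau N$ denominators, and $c\le\tau(n+2k)$.

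(ii) Let $M(H)=\partial_\zeta\Phi$ and $G(H)=\partial_u\Phi$, both taken at $(\zeta^*(H,0);H,0)$. By the chain rule their entries are sums of products of three kinds of terms:

- derivatives of $\Psi_j$ at $(\zeta_j(H),0,\pi_j(H))$, which are constant on $X$;
- derivatives of $p_j$ at $(\zeta_j(H),0,A(H))$, which on $X$ are polynomials in $H$;
- entries of $A(H)$, $E$ and $F_0''(w^*)$.

Hence $M$ and $G$ agree on $X$ with matrices of polynomials in $H$.

Differentiate $\Phi(\zeta^*(H,u);H,u)=\zeta^*(H,u)$ with respect to $u$, and use $C\zeta^*(H,u)=w^*(H,u)$. With (4) this gives
$$A(H)^{-1}E=C(I-M(H))^{-1}G(H). \tag{9}$$
By (A2) and Lemma 1, $CM(H)^N=0$. Thus $C(I-M)^{-1}=C(I+M+\dots+M^{N-1})$, and (4) yields
$$(R+H)^{-1}=E^TC\big(I+M(H)+\dots+M(H)^{N-1}\big)G(H).$$
On $X$ the right-hand side agrees with a matrix of polynomials, which we take as $P$. ∎

We can now prove the main result.

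**Theorem 1** *Let a scheme of degree $d$ and capacity $\Lambda$ satisfy* (A1) *and* (A2).

(i) *In the general case,*
$$\Lambda\ge\frac{\nu(\nu+3)}{d(d+3)} .$$
*If $d=1$, then $\Lambda\ge\nu(\nu+1)/2$.*

(ii) *In the symmetric case, with $\mu=\lfloor\nu/2\rfloor$,*
$$\Lambda\ge\frac{\mu(\mu+3)}{d(d+3)} .$$
*If $d=1$ and $R$ is positive definite, then $\Lambda\ge\nu(\nu+1)/2$.*

*Proof.* Apply Lemma 2, with $H_0$ so small that $S=R+H_0$ is nonsingular, and positive definite if $R$ is. Move the origin of $\mathcal V$ to $H_0$. Then $\varphi_i(0)=0$, and
$$(S+H)P(H)=I \tag{10}$$
at all real common zeros of the $\varphi_i$ near $0$.

*Passage to complex matrices.* The differentials of the $\varphi_i$ are real and independent. In suitable real linear coordinates, their complex zero set near $0$ is therefore the graph of a holomorphic map which is real for real arguments. By the identity theorem, (10) holds on this whole graph.

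Let $\mathcal L$ be a linear subspace of the complexification of $\mathcal V$ on which all $\varphi_i$ vanish. Then (10) holds on $\mathcal L$ near $0$. Being a polynomial identity, it holds on all of $\mathcal L$. So $\det(S+H)$ is a polynomial on $\mathcal L$ with no zero, and
$$\det(S+H)=\det S\qquad(H\in\mathcal L). \tag{11}$$

*Reduction to nilpotent matrices.* We define a linear map $D\mapsto H(D)$ on the complex $\mu\times\mu$ matrices. In the general case put $\mu=\nu$ and $H(D)=SD$. Then
$$\det(S+H(D))=\det S\,\det(I+D).$$
In the symmetric case put $\mu=\lfloor\nu/2\rfloor$. All nonsingular complex symmetric matrices of one size are congruent. So there is a nonsingular complex matrix $Q$ for which we can write and define
$$S=Q^T\begin{pmatrix}0&I&0\\ I&0&0\\0&0&1\end{pmatrix}Q,\qquad H(D)=Q^T\begin{pmatrix}0&D^T&0\\ D&0&0\\0&0&0\end{pmatrix}Q,$$
where the last row and column are omitted for even $\nu$. Then
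$$\det(S+H(D))=\det S\,\det(I+D)^2 .$$

Suppose in either case that all $\varphi_i(H(D))$ vanish on a linear space of matrices $D$. By (11), each member satisfies $\det(I+tD)=1$ for all $t$. Hence the space consists of nilpotent matrices.

*Counting planes.* For a pair $(D_1,D_2)$, consider
$$\varphi_i\big(H(t_1D_1+t_2D_2)\big),\qquad i=1,\dots,c.$$
Each is a polynomial in $(t_1,t_2)$ of degree at most $d$ with no constant term. It has $d(d+3)/2$ coefficients, which are polynomials in $(D_1,D_2)$ vanishing at $(0,0)$.

The pairs for which all these coefficients vanish form a nonempty algebraic set in $\mathbf C^{2\mu^2}$, given by $cd(d+3)/2$ equations. Its dimension is at least $2\mu^2-cd(d+3)/2$. Each such pair spans a space of nilpotent matrices, so Theorem A gives
$$2\mu^2-\frac{cd(d+3)}2\le\frac{3\mu(\mu-1)}2 .$$
This is $c\,d(d+3)\ge\mu(\mu+3)$. Since $c\le\Lambda$, the first bounds in (i) and (ii) follow.

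*Degree one.* Now the $\varphi_i$ are linear, and (11) applies to their whole common kernel. Thus $S^{-1}H$ is nilpotent for every $H$ in this kernel.

In the general case Theorem B gives $\nu^2-c\le\nu(\nu-1)/2$. In the symmetric case with $S$ positive definite, $S^{-1}H$ is similar to a real symmetric matrix for real $H$. It is nilpotent only if $H=0$, so $c=\dim\mathcal V=\nu(\nu+1)/2$. ∎

We return to problem (1). Let $w^*=(x^*,y^*,z^*)$ be a K-K-T point, and put $I^*=\{i:x_i^*=0\}$. Let the columns of $Y$ be a basis of
$$\{\xi:\ g'(x^*)\xi=0,\ \ \xi_i=0\text{ for }i\in I^*\}.$$

**Theorem 2** *Let $f$ and $g$ be $C^3$. Suppose that $z_i^*>0$ for $i\in I^*$, that the gradients of the active constraints are linearly independent, and that $Y^T\nabla_x^2K(w^*)Y$ is positive definite. Put $\nu=l-m-|I^*|$ and $\mu=\lfloor\nu/2\rfloor$.*

*Suppose that a scheme of degree $d$ for* (2) *satisfies* (A1) *at a state with $w=w^*$, and satisfies* (A2) *under all small quadratic perturbations of $f$. Then*
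$$\Lambda\ge\frac{\mu(\mu+3)}{d(d+3)} .$$
*If $d=1$, then $\Lambda\ge\nu(\nu+1)/2$, which is the number of independent entries of the reduced Hessian.*

*Proof.* Take $F_0=r$, and let $E$ have the blocks $Y,0,0$. For symmetric $H$, the equation $F_{H,u}=0$ is (2) for the objective
$$f(x)+\tfrac12(x-x^*)^TYHY^T(x-x^*)-u^TY^Tx .$$

Consider the linear system $r'(w^*)(\xi,\eta,\theta)=Eu$. By strict complementarity, its last block gives $\xi_i=0$ for $i\in I^*$ and $\theta_i=0$ for $i\notin I^*$. The second block then gives $\xi=Y\xi'$ for some $\xi'$. Multiplying the first block by $Y^T$, we find
$$Y^T\nabla_x^2K(w^*)Y\xi'=Y^TYu .$$

For $u=0$ this gives $\xi=0$, and then $\eta=\theta=0$ by linear independence. Thus $r'(w^*)$ is nonsingular. For general $u$ it gives
$$E^Tr'(w^*)^{-1}E=Y^TY\big(Y^T\nabla_x^2K(w^*)Y\big)^{-1}Y^TY .$$
So $R$ is symmetric and positive definite, and Theorem 1(ii) applies. ∎

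Next we compare the lower bound with the algorithms. Let $k(n,d,\tau)$ be the least memory of an inverse-free scheme of degree $d$ and period $\tau$ which satisfies (A1) and (A2) for some $F_0$, in the general case with $E=I$.

**Theorem 3** *Algorithms 1–4 satisfy* (A1) *and* (A2) *for every $C^2$ map $F_0$ whose Jacobian $A_0$ lies outside a proper algebraic set. Moreover,*

(i) $k(n,1,1)=n(n+1)/2$ *and* $k(n,n,1)=1$;

(ii) *for $d\ge1$ and $1\le\tau\le n$,*
$$\frac{n(n+3)}{d(d+3)\,\tau}\le k(n,d,\tau)\le\frac{80\,n^2}{\tau};$$

(iii) $k(n,d,1)\le16n^2/d$ *for $1\le d\le n$.*

*Proof.* Suppose that a $C^1$ map has a nilpotent derivative at a fixed point. For every $\varepsilon>0$ it contracts by the factor $\varepsilon$ near that point, in a suitable norm. So all nearby orbits converge R-superlinearly (cf. [13, §10.1]).

It therefore suffices to find, for each $F$ near $F_0$, a fixed point of the period map which lies over the zero of $F$, depends continuously on $F$, and has a nilpotent derivative. Let $A$ be the Jacobian at that zero.

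*Algorithm 1.* Suppose that the leading principal minors of $A$ are nonzero. Then there is a unique lower triangular $L^*$ such that $U=L^*A$ is unit upper triangular. This gives a fixed point. Write a variation of $L$ as $\Delta L^*$, with $\Delta$ lower triangular. The linearization is
$$\delta w^+=(I-U)\,\delta w,\qquad \Delta^+=-\operatorname{tril}\big(\Delta(U-I)\big)-\operatorname{tril}\big(L^*F''\delta w\big).$$
The matrix $I-U$ is nilpotent. Column $j$ of $\Delta(U-I)$ depends only on the columns of $\Delta$ before the $j$th. So the linearization is block triangular with nilpotent diagonal blocks.

*Algorithms 2 and 3.* Take $s=1/\det A$ and $h_j=B^TA^jB$, respectively, and use (7) in the second case. In both, $\delta w^+=0$, and the variation of the new memory depends only on $\delta w$. The square of the linearization is zero.

*Algorithm 4.* By (7), one period makes an exact Newton step. The whole memory is overwritten by a function of the old $w$. Again the square of the linearization is zero.

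The lower bounds in (i) and (ii) come from Theorem 1(i) with $\Lambda=\tau k$. Algorithms 1 and 2 attain those in (i). For the upper bound in (ii), use Algorithm 1 if $\tau\le2$. Otherwise use Algorithm 4 with $b=\lfloor\tau/3\rfloor\ge\tau/5$, adding idle steps if necessary. For (iii), use Algorithm 3 with $b=\lfloor(d+1)/2\rfloor\ge d/2$. ∎

For degree one we can also find the best linear rate below the threshold. Let $\kappa>1$. Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with spectrum in $[1,\kappa]$, and put
$$\rho_\kappa=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

**Theorem 4** *Apply a scheme of degree one to $F(w)=Aw-u$. Suppose that for $u=0$ and every $A\in\mathcal S$ it satisfies* (A1), *with a fixed point $\zeta^*(A)$ which is continuous in $A$. Suppose also that there is $\rho<1$ such that*
$$\limsup_{t\to\infty}\|w_t-A^{-1}u\|^{1/t}\le\rho$$
*for every $A\in\mathcal S$, all small $u$, and all initial states near the continued fixed point. If $\Lambda<n(n+1)/2$, then $\rho\ge\rho_\kappa$.*

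*A stationary inverse-free scheme of degree one attains $\rho=\rho_\kappa$ with $k=n$, and $\rho=0$ with $k=n(n+1)/2$.*

*Proof.* Put $\sigma=(\kappa+1)/2$, and define $\Gamma$ and the polynomials (8) at the matrix $\sigma I$. The computation in Lemma 2 shows that the common kernel of the $\omega_j'$ lies in $\ker\Gamma'$. The reverse inclusion is immediate from (8). The same counts as before show that this kernel has codimension at most $\Lambda$.

Hence the kernel contains a symmetric matrix $H\ne0$. Scale $H$ so that its spectral norm is $(\kappa-1)/2$ and $Hv=-\frac{\kappa-1}2v$ for a unit vector $v$. Then $A_\theta=\sigma I+\theta H$ lies in $\mathcal S$ for $|\theta|\le1$.

The $\omega_j$ are affine, so they vanish along this segment. Thus the cycle for $\sigma I$ is a cycle for every $A_\theta$, with the same measured values. The set of $\theta$ with $\zeta^*(A_\theta)=\zeta^*(\sigma I)$ is closed by continuity and open by local uniqueness. So it is all of $[-1,1]$.

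On this segment the derivative of each step has degree at most two in $\theta$. Therefore $M$ and $G$ have degree at most $2\tau$. By (9),
$$\frac1{\sigma-\theta(\kappa-1)/2}=\sum_{j\ge0}a_j(\theta),\qquad a_j=v^TCM^jGv,\qquad \deg a_j\le2\tau(j+1). \tag{12}$$

By Lemma 1, for each $\theta$ the sequence $a_j(\theta)$ satisfies a linear recurrence of order $N$ whose characteristic roots $\lambda_i$ have modulus at most $\rho^\tau$. Its first $N$ terms are bounded uniformly in $\theta$. So its generating function, in a variable $\xi$, is a polynomial of degree less than $N$ with uniformly bounded coefficients, divided by $\prod_i(1-\lambda_i\xi)$. For any $\beta\in(\rho,1)$, Cauchy's estimate gives $|a_j(\theta)|=O(\beta^{\tau j})$ uniformly on $[-1,1]$.

The left-hand side of (12) is thus approximated by polynomials of degree $t$ with error $O(\beta^{t/2})$. By Bernstein's theorem [18, Theorem 8.3], it is analytic inside the ellipse with foci $\pm1$ and sum of semiaxes $\beta^{-1/2}$. Its pole $(\kappa+1)/(\kappa-1)$ lies on the ellipse for which this sum is $\rho_\kappa^{-1/2}$. Hence $\beta\ge\rho_\kappa$, and we let $\beta$ decrease to $\rho$.

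For the last statement, put $\alpha=4/(\sqrt\kappa+1)^2$ and use
$$s'=\rho_\kappa s-\alpha F,\qquad s^+=\rho_\kappa s'-\alpha(F+Js'),\qquad w^+=w+s'+s^+ .$$
For affine $F$ this is two steps of Polyak's heavy-ball method [14], and its spectral radius on $\mathcal S$ is $\rho_\kappa$. Algorithm 1 attains $\rho=0$, since positive definite matrices have nonzero leading principal minors. ∎

**Remarks.** (i) Take $E=I$, and suppose that a scheme uses the Jacobian only through products with vectors. Then $d=1$, and each product is $n$ measurements. By Theorem 1(i), (A1) and (A2) require at least $(n+1)/2$ products per period, however large the memory is.

(ii) The functions in (5) may depend on $F_0$ in any way, and our perturbations do not change derivatives of order two or more. For smooth $F_0$, free access to all those derivatives therefore does not lower the bounds.

(iii) It matters that the memory is attracted to its limit. For $F(w)=Aw$, the iteration $w^+=w-F-e_1s^TF$ with a frozen $s\in\mathbf R^n$ has the matrix $I-A-e_1s^TA$. If $A$ is nonsingular and $e_1$ is a cyclic vector, some $s$ makes this matrix nilpotent [20]. Theorem 1 shows that no stationary inverse-free scheme of bounded degree can maintain such a vector stably with $o(n^2)$ memory.

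(iv) Our results do not cover conjugate gradient, Anderson or limited-memory BFGS updates, whose coefficients become $0/0$ at the solution. Nor do they apply directly to the algorithm of [15], in which the number of inner steps grows without bound. They apply to its versions with a fixed number of inner steps.

(v) For $1\ll d\ll n$ we have only shown that $k(n,d,1)$ lies between constant multiples of $n^2/d^2$ and $n^2/d$. The exact order in this range remains open.
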